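# The Optimal Rate for Job Interval Selection on Many Machines with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, Naor and Schwartz showed that job interval selection on $k$ identical machines, with a linear objective, has an approximation ratio that tends to 1 as $k$ grows. Their rounding loses an $O(\sqrt{\log k/k})$ fraction of the optimum. We determine how far this loss can be reduced, up to absolute constant factors.

For unit weights the answer is $\Theta(\log k/k)$. A deterministic algorithm attains it, and for every fixed $k\ge2$ it is NP-hard to improve it by more than a constant factor. More generally, if the weights lie in $[1,W]$ and $\mathrm{NP}\ne\mathrm{RP}$, the optimal loss of a randomized polynomial time algorithm is
$$\Theta\left(\frac{\sqrt{D\log(2k/D)}}{k}\right),\qquad\text{where } D=\min\{k,\log(2kW)\}.$$
The hardness holds even if every job has at most two intervals and all jobs can be scheduled. The same construction shows that the optimal additive error for machine minimization with $N$ explicitly listed intervals is $\Theta(\log N)$, unless $\mathrm P=\mathrm{NP}$.

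## 1 Introduction

Choosing which jobs to run, and when, is among the basic problems of real-time scheduling. In the Job Interval Selection problem, every job $j$ has a positive weight $w_j$ and an explicit list $\mathcal J_j$ of time intervals. A *schedule* for $k$ identical machines picks at most one interval from each list, so that no point in time lies in more than $k$ picked intervals. The goal is to maximize the total weight of the scheduled jobs.

For one machine and unit weights, Spieksma [21] gave a $1/2$-approximation and proved APX-hardness. Chuzhoy, Ostrovsky and Rabani [9] improved the ratio to $1-1/e-\varepsilon$. For $k$ machines, the algorithms of [4, 5] have ratios that tend to $1-1/e$.

Feldman, Naor and Schwartz [11] showed that many machines make the problem much easier. As an application of their contention resolution schemes, they obtained a ratio of $1-o(1)$ (Lemmata G.3 and G.7 of their extended abstract). They scale a fractional solution by $1-O(\sqrt{\log k/k})$, sample from it, and delete every interval whose starting point is overloaded. Im, Li and Moseley [15] obtained a loss of the same order when the lists are given implicitly by time windows. The constant ratio for unweighted jobs with time windows has since improved considerably [1, 6]. For large $k$, however, we know of no published loss smaller than $O(\sqrt{\log k/k})$, even for unit weights. We also know of no published hardness result that determines the dependence on $k$.

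Let us explain why such a hardness result needs a new construction. The obvious way to use a hard one-machine instance is to occupy the other $k-1$ machines with filler jobs. A violated constraint then costs one job out of about $k$, which gives a loss of only $\Omega(1/k)$. Taking several copies of every job does not help, because the copies can split between the options and imitate a fractional solution. One needs a gadget in which a violated constraint costs many jobs, and in which splitting does not reduce this cost.

### 1.1 Our Results

We give such a gadget, and an algorithm showing that the resulting bound is tight. Logarithms are to base 2. For integers $k,W\ge1$, let
$$D(k,W)=\min\{k,\log(2kW)\},\qquad \Delta(k,W)=\sqrt{D(k,W)\cdot\log\frac{2k}{D(k,W)}}\ .$$
In particular, $\Delta(k,1)=\Theta(\log 2k)$.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all fixed integers $k\ge2$ and $W\ge1$, it is NP-hard to distinguish between the following cases for an instance with $k$ machines and weights in $\{1,\dots,W\}$.*

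1. *All jobs can be scheduled.*
2. *Every schedule has at most a $1-c\Delta(k,W)/k$ fraction of the total weight.*

*This holds even if every job has at most two intervals and the intervals form a laminar family.*

**Theorem 1.2.** *There is an absolute constant $C$ such that the following holds for instances with $k$ machines and weights in $[1,W]$, where $k$ and $W$ are part of the input.*

1. *A deterministic polynomial time algorithm achieves the ratio $1-C\log(2kW)/k$.*
2. *A randomized algorithm with polynomial expected running time achieves the ratio $1-C\Delta(k,W)/k$ in expectation.*

*Both guarantees hold with respect to the natural linear programming relaxation.*

Table 1 lists some special cases. In its first row the deterministic algorithm already has the optimal rate. We have not optimized constants, and the constant $c$ given by our proof is very small.

**Table 1:** The loss (one minus the approximation ratio) on $k\ge 2$ machines.

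| Weights | This Paper | Previous Result | Hardness (This Paper) |
|---|---|---|---|
| Unit, or $W\le k^{O(1)}$ | $O(\log k/k)$ | $O(\sqrt{\log k/k})$ [11] | $\Omega(\log k/k)$ |
| $W=2^{\Theta(k^\alpha)}$, fixed $0<\alpha<1$ | $O(\sqrt{\log k}/k^{1-\alpha/2})$ | $O(\sqrt{\log k/k})$ [11] | $\Omega(\sqrt{\log k}/k^{1-\alpha/2})$ |
| $W\ge2^k$ | $O(1/\sqrt k)$ | $O(\sqrt{\log k/k})$ [11] | $\Omega(1/\sqrt k)$ |

#### 1.1.1 Techniques

Consider a binary tree of nested intervals of depth $d$, in which the job of every node occupies one of the node's two children. Whatever these jobs do, the load of a random leaf is binomially distributed. Nested constructions of this kind are known from machine minimization [7, 8], and are related to Hoffman's tree example in discrepancy theory (see [19]).

We use such a tree as a Boolean variable. A schedule cannot avoid heavily loaded leaves, and can only decide where they are. We divide the leaves between the two literals, so that one of the literals must receive many heavy leaves. A clause gadget then detects any three heavy leaves, one for each of its literals. With unit weights we can afford a tree of depth $\Theta(\log k)$, and a violated clause costs $\Omega(\log k)$ jobs. A larger range of weights allows a deeper tree.

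The algorithm rounds one binary digit at a time, as in [18]. For each digit it preserves the sums of short runs of variables, an idea used in [3, 16]. To obtain the exact dependence on $W$, we randomize this step using Bansal's sub-isotropic rounding [2], and then repair overloads at many scales simultaneously. Like the deletion rule of [11], the repair examines only starting points of intervals. Its analysis is a chaining argument with averages, in the style of Garsia, Rodemich and Rumsey [13].

#### 1.1.2 Further Applications

In Machine Minimization the input is the same, but all jobs must be scheduled on as few machines as possible. Let $N$ be the total number of listed intervals. The problem has a multiplicative $O(\log N/\log\log N)$-approximation [20]. It has a multiplicative hardness of $\Omega(\log\log N)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [8]. We do not close this gap, but we settle the additive version of the question.

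**Theorem 1.3.** *Machine Minimization with explicitly listed intervals has a polynomial time algorithm that uses $OPT+O(\log N)$ machines. For some constant $c'>0$, no polynomial time algorithm always uses at most $OPT+c'\log N$ machines, unless $\mathrm P=\mathrm{NP}$.*

We also show that the approximation ratios of Theorem 1.2 hold for jobs with time windows. For unit weights this improves the loss of [15] to $O(\log k/k)$. Our hardness results concern explicit lists only.

## 2 Preliminaries

Intervals are nonempty and half-open. An interval has the weight of its job, and intervals of different jobs are treated as distinct objects. The *load* of a nonnegative vector $x$ at time $t$ is $\sum_{I\ni t}x_I$. The natural relaxation is
$$\max\Big\{w\cdot x\ :\ x\ge0,\quad \sum_{I\in\mathcal J_j}x_I\le1\ \ \forall j,\quad \sum_{I\ni t}x_I\le k\ \ \forall t\Big\}.\tag{LP}$$

We use two classical facts. First, a family of intervals of load at most $K$ can be split into $K$ *tracks* of pairwise disjoint intervals. Second, interval matrices are totally unimodular. Hence, given a family $R$ and an integer $K$, one can find in polynomial time a heaviest subfamily of load at most $K$. Its weight is at least $w\cdot y$ for every $y\in[0,1]^R$ of load at most $K$.

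**Observation 2.1.** *Let $D=D(k,W)$, $\Delta=\Delta(k,W)$ and $h=\log(2k/D)$. Then:*

1. *$1\le h\le\log(2k)\le D\le k$.*
2. *$1\le\Delta\le\min\{D,\sqrt{2k}\}$ and $\Delta=\Omega(\log 2k)$.*
3. *$\Delta(2^ik,W)\le\sqrt{(i+1)2^i}\cdot\Delta$ for every integer $i\ge0$.*

*Proof.* The first claim follows from $2k\le2^k$. It gives $1\le\Delta\le D$, and $h\le 2k/D$ gives $\Delta^2\le2k$. If $D\le\sqrt{2k}$, then $h\ge\frac12\log(2k)$, and so $\Delta^2\ge\frac12\log^2(2k)$. Otherwise, $\Delta^2>\sqrt{2k}=\Omega(\log^2 2k)$. The last claim follows from $D\le D(2^ik,W)\le2^iD$ and $h+i\le(i+1)h$. □

A *3CNF-5 formula* has three distinct variables in every clause, and each of its variables occurs in exactly five clauses.

**Theorem 2.2** (Feige [10])**.** *For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.*

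The next theorem is used only for the second part of Theorem 1.2.

**Theorem 2.3** (Theorem 1.2 and Section 3 of [2], with slack $1/2$)**.** *Let $x\in[0,1]^n$. Consider an efficient rule that specifies, at every step of an iterated rounding process, linear forms whose number is at most half the current number of fractional coordinates. In expected polynomial time one can sample a martingale in $[0,1]^n$ that starts at $x$ and ends at some $X\in\{0,1\}^n$. Every step changes only fractional coordinates and preserves the specified forms. Moreover, there is an absolute constant $\beta$ such that, for all nonzero $a\in\mathbb R^n$ and all $t>0$,*
$$\Pr[a\cdot(X-x)\ge t]\le\exp\left(-\frac{t^2/\beta}{2\big(\sum_ia_i^2x_i(1-x_i)+\|a\|_\infty t/3\big)}\right).$$

For a random variable $X$, write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ and $X^+=\max\{X,0\}$. Recall that if $\Pr[|X|\ge t]\le2e^{-t^2/v}$ for all $t>0$, then $\|X\|_r=O(\sqrt{rv})$ for all $r\ge1$.

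**Observation 2.4.** *If $r\ge3$, $\theta>0$ and $\|X\|_r\le\theta/2$, then $\|(X-\theta)^+\|_3\le\theta\cdot2^{-r/3}$.*

*Proof.* Take expectations in $((X-\theta)^+)^3\le|X|^r/\theta^{r-3}$. □

## 3 The Lower Bound

In this section we prove Theorem 1.1. The construction has two integer parameters: an even depth $d$ with $2\le d\le k$, and a bundle size $g$ with $1\le g\le d/2$. Let $B$ be the number of ones in $d$ fair random bits, and define
$$p=\Pr[B\ge d/2+3g/4],\qquad \rho=\min\{1,\ (k/d)(p/4)^3\}.$$
We call the pair $(d,g)$ *admissible* if $\Pr[|B-d/2|>g]\le p/2$, and assume throughout that it is. The pair $(d,d/2)$ is always admissible. A reader interested only in unit weights may think of $g=d/2$, with $d$ a small constant multiple of $\log k$.

### 3.1 The Construction

Let $\varphi$ be a 3CNF-5 formula with $m$ clauses, and hence $3m/5$ variables. Every variable and every clause receives its own unit interval of time, called its *region*. The regions are disjoint. For a binary string $y$, let $[y]_R$ be the dyadic subinterval of region $R$ with address $y$. Thus, $[y0]_R$ and $[y1]_R$ are the two halves of $[y]_R$. Every job belongs to one region and has a *level*, which determines its weight.

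Call a string $z\in\{0,1\}^d$ a *leaf*, and let $s(z)$ be its number of ones minus $d/2$. For a variable $v$, the literal $v$ *owns* the leaves with $-g\le s(z)<0$, and the literal $\bar v$ owns those with $0\le s(z)\le g$. The following jobs belong to the region of $v$.

- There are $k-d$ *filler* jobs of level 0, whose only interval is the entire region.
- For every string $y$ of length $\ell<d$, there is a *tree* job of level $\ell$, with the two intervals $[y0]_v$ and $[y1]_v$.
- For every owned leaf $z$, there are $d/2-g$ *padding* jobs of level $d$, whose only interval is $[z]_v$.

Now consider a clause $Q=\lambda_1\vee\lambda_2\vee\lambda_3$, where $\lambda_i$ is a literal of the variable $v_i$. The following jobs belong to the region of $Q$.

- There are $k-2g$ filler jobs of level 0, whose only interval is the entire region.
- For every $i\in\{1,2,3\}$ and all leaves $z_1,\dots,z_i$ such that $\lambda_i$ owns $z_i$, there is a *bundle* $(Q;z_1,\dots,z_i)$ of $g$ identical jobs of level $id$. These jobs have two intervals. The *away* interval is $[z_1\cdots z_i]_Q$, and the *home* interval is a subinterval of $[z_i]_{v_i}$.

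We choose the home intervals of distinct bundles to be disjoint, by dividing each leaf interval equally among the bundles that use it. Finally, a job of level $\ell$ has weight
$$\min\{W,\ \lceil2^{-\ell}\,Wk/d\rceil\}.$$
The intervals form a laminar family, every job has at most two of them, and the weights lie in $\{1,\dots,W\}$.

**Observation 3.1.** *Every region has at most $k+2^{4d}$ jobs, and their total weight is at most $3kW+2^{4d}$.*

*Proof.* There are at most $k$ fillers, each of weight $W$. The number of other jobs is at most $(1+d/2)2^d$ for a variable and at most $3g2^{3d}$ for a clause. Both bounds are at most $2^{4d}$. The sum of $2^{-\ell}$ over these jobs is at most $d+d/2$ for a variable and at most $3g\le3d/2$ for a clause. Rounding up adds at most 1 per job, so their weight is at most $\frac32kW+2^{4d}$. □

### 3.2 Analysis for Satisfiable Formulas

**Lemma 3.2.** *If $\varphi$ is satisfiable, then all jobs can be scheduled.*

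*Proof.* Fix a satisfying assignment. If $v$ is true, every tree job of $v$ uses its interval $[y1]_v$, and otherwise it uses $[y0]_v$. The tree jobs then put a load of $d/2+s(z)$ or $d/2-s(z)$, respectively, on $[z]_v$. This load is at most $d/2$ on leaves owned by the true literal, and at most $d/2+g$ on leaves owned by the false one. The jobs of a bundle use their home interval if the corresponding literal is true, and their away interval otherwise.

Consider a point in the region of a variable. If its leaf has no owner, its load is at most $(k-d)+d$. If the owner is true, at most one bundle covers the point, and the load is at most $(k-d)+(d/2-g)+d/2+g=k$. If the owner is false, no bundle covers the point, and the load is at most $(k-d)+(d/2-g)+(d/2+g)=k$.

A point in the region of a clause is covered by at most one bundle for each false literal. There are at most two such literals, so the load is at most $(k-2g)+2g=k$. □

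### 3.3 Analysis for Unsatisfiable Formulas

A *placement* chooses one interval for every job, ignoring the number of machines. Given a placement, a leaf $z$ of a variable $v$ is *heavy* if at least $d/2+3g/4$ tree jobs cover $[z]_v$. The next lemma extracts an assignment from an arbitrary placement.

**Lemma 3.3.** *For every placement there is an assignment in which every false literal owns at least $(p/4)2^d$ heavy leaves.*

*Proof.* Fix a variable $v$, and reveal a uniformly random leaf $z$ one bit at a time. Once a prefix $y$ is revealed, the tree job of $y$ covers $[z]_v$ exactly when the next bit agrees with its choice. This has probability $1/2$, regardless of the past. No other tree job covers $[z]_v$. Hence, the number of tree jobs covering $[z]_v$ is distributed like $B$, and a $p$ fraction of the leaves are heavy.

By admissibility, at most a $p/2$ fraction of the leaves have no owner. Therefore, one of the two literals owns at least $(p/4)2^d$ heavy leaves. Make this literal false. □

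**Lemma 3.4.** *Fix a placement and a clause $Q=\lambda_1\vee\lambda_2\vee\lambda_3$. For $i=1,2,3$, let $z_i$ be a heavy leaf owned by $\lambda_i$, and let $t_i$ be a point in the home interval of $(Q;z_1,\dots,z_i)$. Let $t_0$ be a point in $[z_1z_2z_3]_Q$. Then the loads at $t_0,t_1,t_2,t_3$ sum to at least $4k+g/4$.*

*Proof.* The filler, padding and tree jobs contribute at least
$$(k-d)+(d/2-g)+(d/2+3g/4)=k-g/4$$
at each of $t_1,t_2,t_3$. The fillers of $Q$ contribute $k-2g$ at $t_0$. Each of the $3g$ jobs of the three bundles covers one of the four points, whichever interval it uses. The sum is at least $3(k-g/4)+(k-2g)+3g=4k+g/4$. □

A schedule has to remove this overload for every triple of heavy leaves. The weights were chosen so that doing so is expensive at every level.

**Lemma 3.5.** *If every assignment violates at least $\gamma m$ clauses, then every schedule omits jobs of total weight at least $\gamma\rho gWm/20$.*

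*Proof.* Extend the schedule to a placement by placing the omitted jobs arbitrarily, and take the assignment of Lemma 3.3. Let $Q=\lambda_1\vee\lambda_2\vee\lambda_3$ be a violated clause. Choose $z_1,z_2,z_3$ independently, with $z_i$ uniform among the heavy leaves owned by $\lambda_i$. Let $t_0,\dots,t_3$ be as in Lemma 3.4, and say that a job is *hit* if its placed interval contains one of these points.

The four points lie in distinct regions, so an interval contains at most one of them. The scheduled jobs contribute at most $4k$ to their total load. Thus, at least $g/4$ omitted jobs are always hit. Since home intervals are disjoint, every job that is hit belongs to the region of $Q$, $v_1$, $v_2$ or $v_3$.

A job of level $\ell$ can be hit only if $\ell$ specified bits of $z_1z_2z_3$ take specified values. Indeed, the string of a tree job or a padding job of $v_i$ must be a prefix of $z_i$, and a bundle of level $id$ must be $(Q;z_1,\dots,z_i)$. Under our distribution, every event is at most $(4/p)^3$ times as likely as under the uniform distribution on $\{0,1\}^{3d}$. Hence, a job $j$ of level $\ell$ is hit with probability at most
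$$\min\{1,(4/p)^32^{-\ell}\}\le\frac1\rho\min\{1,(k/d)2^{-\ell}\}\le\frac{w_j}{\rho W}\ .$$

Taking expectations, the omitted jobs of these four regions have total weight at least $\rho gW/4$. Now sum over the violated clauses. Every region is counted at most five times. □

### 3.4 Choosing the Parameters

It remains to make $g$ as large as possible while keeping $\rho$ bounded below.

**Lemma 3.6.** *For all $k\ge2$ and $W\ge1$ there is an admissible pair $(d,g)$ with $d\le k$, $2^{4d}\le256kW$, $\rho=\Omega(1)$ and $g=\Omega(\Delta(k,W))$. The hidden constants are absolute.*

*Proof.* Let $D,\Delta,h$ be as in Observation 2.1, and let $D_0=1152\cdot150$. If $D<D_0$, take $(d,g)=(2,1)$. Then $p=1/4$, $\rho\ge16^{-3}$ and $\Delta\le D<D_0$, as required.

Otherwise, set
$$b=150+\lfloor h/1152\rfloor,\qquad a=\big\lfloor\sqrt{D/(576b)}\big\rfloor,\qquad d=144a^2b,\qquad g=4ab .$$
We have $576b\le D_0/2+h/2\le D$, and so $a\ge1$. It follows that $g\le d/2$ and $d\le D/4$, which gives $d\le k$ and $2^{4d}\le2kW$. Since $a\ge\frac12\sqrt{D/(576b)}$ and $b\ge h/1152$, we also get $g\ge\sqrt{bD}/12=\Omega(\Delta)$.

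View $B-d/2$ as the endpoint of a random walk with $d$ steps of $\pm1/2$. Split the walk into $b$ blocks of $144a^2$ steps. The displacement $X$ of one block is symmetric, and satisfies $\mathbb EX^2=36a^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr[X^2\ge9a^2]\ge3/16$, and so $\Pr[X\ge3a]\ge1/16$. Since $3g/4=3ab$, we obtain $p\ge16^{-b}$. Therefore,
$$(k/d)(p/4)^3\ge2^{h+1}\cdot2^{-12b-6}\ge2^{-1805}.$$

To verify admissibility, consider the first time at which the walk reaches $3ab$, if there is one. The rest of the walk has nonnegative displacement with probability at least $1/2$. Thus, $3ab$ is reached with probability at most $2p$. By Hoeffding's inequality [14], the rest of the walk has displacement at least $ab$ with probability at most $e^{-2(ab)^2/d}=e^{-b/72}\le1/8$. Hence $\Pr[B-d/2>g]\le p/4$, and the other tail is symmetric. □

With these parameters, the instance has size $O(m)$ for fixed $k$ and $W$. By Observation 3.1, its total weight is $O(kWm)$. The weight lost in Lemma 3.5 is therefore an $\Omega(g/k)=\Omega(\Delta(k,W)/k)$ fraction of the total. Together with Theorem 2.2 and Lemma 3.2, this proves Theorem 1.1.

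The construction also gives a bound that needs no complexity assumption.

**Corollary 3.7.** *For all $k\ge2$ and $W\ge1$ there is an instance with weights in $\{1,\dots,W\}$ whose optimum is at most $1-c\Delta(k,W)/k$ times the value of (LP).*

*Proof.* Take a formula of the second kind in Theorem 2.2. Schedule every job with one interval fully, and split every other job equally between its two intervals. The load is at most $k-d/2$ on leaves without an owner, and at most $k-g/2$ elsewhere. Thus, the value of (LP) is the total weight. □

## 4 Repeated Halving

In this section we prove Theorem 1.2. The basic step solves the following problem. A *halving instance* consists of an integer $K\ge1$ and a multiset $\mathcal N$ of intervals with weights in $[1,W]$ and load at most $2K$. The multiset is partitioned into *groups* of size one or two. A *halving* is a subset of load at most $K$ that contains at most one member of each group.

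**Proposition 4.1.** *A halving of weight at least $(1-O(\log(2KW)/K))\cdot w(\mathcal N)/2$ can be found deterministically. A halving of expected weight at least $(1-O(\Delta(K,W)/K))\cdot w(\mathcal N)/2$ can be found by a randomized algorithm. The (expected) running times are polynomial in $K$ and the input size.*

We may assume $k\le N$, since otherwise every job can be scheduled.

**Algorithm 1:** Repeated Halving

```
// Initialization
1  Let x be an optimal solution of (LP).
2  Let M be the least power of two with M ≥ kN.
3  Let 𝒩 contain ⌊M·x_I⌋ copies of every interval I.
// Main loop
4  while M > 1 do
5      M ← M/2,  K ← M·k.
6      Split the copies of each job into pairs and at most one singleton.
7      Replace 𝒩 by the halving given by Proposition 4.1.
8  Return 𝒩.
```

**Lemma 4.2.** *Proposition 4.1 implies Theorem 1.2.*

*Proof.* Whenever Line 4 is reached, $\mathcal N$ has load at most $Mk$ and contains at most $M$ intervals of each job. Hence, the output is a schedule. Since $w\cdot x\ge\max_jw_j$, we initially have
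$$w(\mathcal N)/M\ge w\cdot x-(N/M)\max_jw_j\ge(1-1/k)\,w\cdot x .$$

The iteration with $K=2^ik$ decreases $w(\mathcal N)/M$, in conditional expectation, by at most an $O(\Delta(2^ik,W)/(2^ik))$ fraction. By Observation 2.1, these fractions sum to
$$O(\Delta(k,W)/k)\cdot\sum_{i\ge0}\sqrt{(i+1)2^{-i}}=O(\Delta(k,W)/k).$$
For the deterministic version, the corresponding sum is $\sum_{i\ge0}O\big((i+\log(2kW))/(2^ik)\big)=O(\log(2kW)/k)$. □

The rest of this section proves Proposition 4.1. From now on, $D=D(K,W)$ and $\Delta=\Delta(K,W)$.

### 4.1 Analysis for the Deterministic Algorithm

Split $\mathcal N$ into $2K$ tracks, some of which may be empty. At the beginning of each track add a *dummy* interval of weight zero, which ends before all real intervals start. Order all intervals by starting time, breaking ties arbitrarily. For a real interval $I$, let $A(I)$ contain the last interval of each track that does not come after $I$ in this order. For a dummy $I$, let $A(I)$ be the set of all dummies. In both cases $I\in A(I)$ and $|A(I)|=2K$.

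**Observation 4.3.** *If two real intervals $I$ and $J$ intersect, and $J$ does not come after $I$, then $J\in A(I)$.*

*Proof.* The starting point of $I$ lies in $J$. Hence, the successor of $J$ on its track, if there is one, starts after $I$ does. □

Give every group a variable $\xi\in[0,1]$, initially equal to $1/2$. Set $Y_I=\xi$ for the first member of the group, and $Y_I=1-\xi$ for the second member, if it exists. For dummies, set $Y_I=1/2$. The *excess* at $I$ is
$$Z(I)=\sum_{J\in A(I)}(Y_J-1/2)=\sum_{J\in A(I)}Y_J-K .$$
Let $I_1,I_2,\dots$ be the real intervals in order, and let $I^-$ be the predecessor of $I$ on its track. Then $Z(I_i)$ is the sum of the first $2i$ terms of the sequence
$$Y_{I_1},\ -Y_{I_1^-},\ Y_{I_2},\ -Y_{I_2^-},\ \dots\tag{1}$$
Every variable occurs in at most four terms.

We round the variables in *phases*. Suppose that a phase starts with $q$ fractional variables. List, in order, the terms of (1) in which they occur. Cut this list into *runs* of 16 consecutive terms, leaving a remainder of at most 15. There are at most $q/4$ runs. During the phase only fractional variables may change, and the sum of every run must stay fixed. The phase ends when at most $q/2$ variables are fractional.

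**Observation 4.4.** *A phase changes every $Z(I)$ by at most 15. After $P=\lceil\log(2KW)\rceil$ phases, at most $|\mathcal N|/(2KW)$ variables are fractional.*

*Proof.* The terms of a prefix of (1) that can change consist of complete runs and at most 15 other terms. Each term changes by at most 1. The second claim holds since every phase at least halves the number of fractional variables. □

Given $Y$, the algorithm outputs a heaviest subset of load at most $K$ of $R=\{I:Y_I=1\}$. This is a halving, because $R$ contains at most one member of each group.

**Lemma 4.5.** *Suppose that at most $|\mathcal N|/(2KW)$ variables are fractional. Let $E\ge0$, and let $Y'$ be a vector on $\mathcal N$ with $0\le Y'\le Y$ and load at most $K+E$. Then the output has weight at least $(1-E/K)\,w\cdot Y'-w(\mathcal N)/(2K)$.*

*Proof.* A group with a fractional variable contributes at most $W$ to $w\cdot Y'$. Setting $Y'$ to zero outside $R$ therefore loses at most $|\mathcal N|/(2K)\le w(\mathcal N)/(2K)$. Multiplying the result by $K/(K+E)\ge1-E/K$ gives a vector in $[0,1]^R$ of load at most $K$. The lemma follows by total unimodularity. □

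The deterministic algorithm runs $P$ phases. In each phase it maximizes $w\cdot Y$ subject to the constraints of the phase, and moves to an optimal vertex. A vertex has at most $q/4$ fractional coordinates, so this ends the phase.

At the end, $w\cdot Y\ge w(\mathcal N)/2$. By Observations 4.3 and 4.4, the load of $Y$ is at most $K+15P$. Lemma 4.5 with $Y'=Y$ proves the first part of Proposition 4.1.

### 4.2 Analysis for the Randomized Algorithm

When $W$ is large there are many phases, and we need their errors to cancel.

**Lemma 4.6.** *For some absolute constant $C_1\ge1$, one can sample $Y$ in expected polynomial time so that the following holds for all $r\ge1$.*

1. *$\mathbb E[Y_I]=1/2$ for every $I$, and at most $|\mathcal N|/(2KW)$ variables are fractional.*
2. *$\big\|\sum_{J\in T}\sigma_J(Y_J-1/2)\big\|_r\le C_1\sqrt{r|T|}$ for every fixed set $T$ of intervals and all fixed signs $\sigma_J=\pm1$.*
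3. *$\|Z(I)\|_r\le C_1\sqrt{rD}$ for every $I$.*

*Proof.* The sum in the second claim is a centered linear form in at most $|T|$ variables, with coefficients of absolute value at most 2. Its absolute value never exceeds $|T|/2$.

If $D=K$, let the variables be independent fair bits. The first claim is clear, the second follows from Hoeffding's inequality, and the third follows from the second with $T=A(I)$.

Otherwise, $P\le2D$. Throughout a phase more than $q/2$ variables are fractional, and at most $q/4$ sums must be preserved. We can therefore run the phases with the martingale of Theorem 2.3 until all variables are integral. Let $Y$ be the state after $P$ phases. The first claim follows from optional stopping and Observation 4.4.

At the final integral state, Theorem 2.3 bounds the probability that the sum in the second claim has absolute value at least $t$ by $2\exp(-t^2/(3\beta|T|))$. Here we used the fact that only $t\le|T|/2$ needs to be considered. Thus, the second claim holds at the final state. It holds also for $Y$, which is a conditional expectation of the final state, by Jensen's inequality.

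Finally, the values of $Z(I)$ at the ends of the phases form a martingale that starts at 0 and has $P$ increments, each bounded by 15. The Azuma–Hoeffding inequality gives the third claim. □

Deleting every interval $I$ with a large excess would now give a loss of $O(\sqrt{D\log K}/K)$. To replace $\log K$ by $\log(2K/D)$, we spread each overload over the intervals that started shortly before it. List the members of $A(I)$, from the latest to the earliest, as $I^{(1)},\dots,I^{(2K)}$. Let $A_i(I)=\{I^{(1)},\dots,I^{(i)}\}$. These sets do not depend on $Y$.

**Observation 4.7.** *For every $I$ and $1\le j\le i\le2K$, we have $|A(I)\,\triangle\, A(I^{(j)})|\le2j$ and $I^{(i)}\in A_i(I^{(j)})$.*

*Proof.* By definition, $A(I^{(j)})$ contains $I^{(j)},\dots,I^{(2K)}$, and has $2K$ members. This proves the first claim. It also shows that at least $2K-i$ members of $A(I^{(j)})$ come before $I^{(i)}$, which proves the second. □

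Let $m_0=\lceil128C_1^2\log(2K)\rceil$. We may assume $m_0\le K$. Otherwise $K$ is bounded by an absolute constant, and Proposition 4.1 is trivial. The *scales* are $m_0,2m_0,4m_0,\dots,m_*$, where $m_*$ is the largest number of this form not exceeding $\max\{D,m_0\}$. Thus, $D/2<m_*\le K$ and $m_*=O(D)$.

For a scale $m$, define
$$r_m=3\log(2K/m),\qquad\theta_m=8C_1\sqrt{m\,r_m}\ .$$
We have $\theta_{m_*}=O(\Delta)$ and $\theta_{m_*/2^i}\le\sqrt{(i+1)2^{-i}}\cdot\theta_{m_*}$. Together with Observation 2.1, this gives
$$m_0+\sum_m\theta_m=O(\Delta).\tag{2}$$

For every interval $J$, let
$$u_m(J)=\frac1{2m^2}\sum_{J',J''\in A_{4m}(J)}\big(Z(J')-Z(J'')-\theta_m\big)^+\qquad\text{for scales } m<m_*,$$
$$u_{m_*}(J)=\frac1{m_*}\sum_{J'\in A_{2m_*}(J)}\big(Z(J')-\theta_{m_*}\big)^+,\qquad\qquad\tau(J)=\sum_m\frac{4u_m(J)}m\ .$$
The first sum is over ordered pairs. The value $\tau(J)$ is the fraction of $J$ that we intend to remove.

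Call a real interval $I$ *regular* if it satisfies both of the following conditions.

- $\tau(J)\le1$ for every $J\in A(I)$.
- $\sum_{J\in A_m(I)}Y_J\ge m/4$ for every scale $m$.

Set $Y'_I=(1-\tau(I))Y_I$ if $I$ is regular, and $Y'_I=0$ otherwise. Then $0\le Y'\le Y$. The vector $Y'$ is used only in the analysis. The next two lemmata bound its load and its weight.

**Lemma 4.8.** *The load of $Y'$ is always at most $K+O(\Delta)$.*

*Proof.* Fix a time $t$ with positive load, and let $I$ be the last interval containing $t$ with $Y'_I>0$. Then $I$ is regular, and so $0\le Y'_J\le(1-\tau(J))Y_J$ for all $J\in A(I)$. By Observation 4.3, the load at $t$ is at most
$$K+Z(I)-\sum_{J\in A(I)}\tau(J)Y_J .\tag{3}$$

For a scale $m$, let $\bar Z_m$ be the average of $Z(I^{(i)})$ over $m<i\le2m$. Set also $\bar Z_{2m_*}=0$. We claim that, for every scale $m$ and every $J\in A_m(I)$,
$$u_m(J)\ge(\bar Z_m-\bar Z_{2m}-\theta_m)^+.$$
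Suppose first that $m<m_*$. By Observation 4.7, $A_{4m}(J)$ contains $I^{(i)}$ for all $m<i\le4m$. The claim follows by keeping, in the definition of $u_m(J)$, only the $2m^2$ pairs $(I^{(i)},I^{(i')})$ with $m<i\le2m<i'\le4m$. For $m=m_*$, we similarly keep only the terms $J'=I^{(i)}$ with $m<i\le2m$.

By the claim and the second condition of regularity,
$$\sum_{J\in A(I)}\tau(J)Y_J\ \ge\ \sum_m\frac4m\sum_{J\in A_m(I)}u_m(J)Y_J\ \ge\ \sum_m(\bar Z_m-\bar Z_{2m}-\theta_m)\ =\ \bar Z_{m_0}-\sum_m\theta_m .$$
Observation 4.7 also gives $|Z(I)-Z(I^{(i)})|\le i$, and hence $Z(I)-\bar Z_{m_0}\le2m_0$. Therefore, (3) is at most $K+2m_0+\sum_m\theta_m$, which is $K+O(\Delta)$ by (2). □

**Lemma 4.9.** *For every real interval $I$, $\mathbb E[Y'_I]\ge1/2-O(\Delta/K)$.*

*Proof.* Let $m<m_*$ and $J',J''\in A_{4m}(J)$. By Observation 4.7, $|A(J')\triangle A(J'')|\le16m$. The second claim of Lemma 4.6 then gives $\|Z(J')-Z(J'')\|_{r_m}\le\theta_m/2$. For the top scale, the third claim and $D<2m_*$ give $\|Z(J')\|_{r_{m_*}}\le\theta_{m_*}/2$.

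By Observation 2.4, every term in the sum defining $u_m(J)$ has 3-norm at most $\theta_m\cdot m/(2K)$. The triangle inequality gives $\|u_m(J)\|_3\le4\theta_m m/K$. Hence, by (2),
$$\|\tau(J)\|_3\le\frac{16}K\sum_m\theta_m=O(\Delta/K).$$

By Markov's inequality and a union bound, the first condition of regularity fails with probability at most $2K\cdot O(\Delta/K)^3$. This is $O(\Delta/K)$, because $\Delta^2\le2K$.

For the second condition, apply Lemma 4.6 with $T=A_m(I)$ and $r=2\log(2K)$. Since $m\ge m_0$, the $r$-norm of $\sum_{J\in T}(Y_J-1/2)$ is at most $m/8$. Thus, the condition fails at scale $m$ with probability at most $2^{-r}=(2K)^{-2}$. There are at most $K$ scales, so it fails at some scale with probability at most $1/K$.

The lemma follows, since $Y_I-Y'_I$ is at most $\tau(I)$ when $I$ is regular, and at most 1 otherwise. □

By Lemma 4.9, $\mathbb E[w\cdot Y']\ge(1-O(\Delta/K))\cdot w(\mathcal N)/2$. Combining this with Lemmata 4.5 and 4.8 proves the second part of Proposition 4.1, and completes the proof of Theorem 1.2.

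## 5 Applications

### 5.1 Machine Minimization

The next two lemmata prove Theorem 1.3. The second is a routine use of iterated rounding, similar to [3], and is included to show that the first is tight.

**Lemma 5.1.** *For some constant $c'>0$, it is NP-hard to approximate Machine Minimization within an additive error of $c'\log N$.*

*Proof.* Given a 3CNF-5 formula with $m$ clauses, use the construction of Section 3.1 with $k=d=2\lceil\log m\rceil$ and $g=d/2$. By Observation 3.1, $N=m^{O(1)}$, and so $d=\Omega(\log N)$.

If the formula is satisfiable, $d$ machines suffice by Lemma 3.2. Otherwise, for every placement, the assignment of Lemma 3.3 violates some clause. Each literal of this clause owns a heavy leaf. By Lemma 3.4, some point has load at least $d+g/16=d+d/32$. □

**Lemma 5.2.** *A schedule of all jobs on $OPT+O(\log N)$ machines can be found in polynomial time.*

*Proof.* Let $k\le OPT$ be the least integer for which (LP) has a solution $x$ with all job constraints tight. Let $M$ be the least power of two with $M\ge N$. Round every $Mx_I$ up or down so that every job has exactly $M$ copies. The resulting multiset has load at most $M(k+1)$.

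Pair the copies of each job, run the deterministic phases of Section 4.1 until all variables are integral, and keep all intervals with $Y_I=1$. This keeps exactly half of the copies of every job. There are $O(\log N)$ phases, so by Observations 4.3 and 4.4 a load of $L$ becomes at most $\lceil L/2\rceil+O(\log N)$. After $\log M$ repetitions every job has one interval, and the load is at most $k+1+O(\log N)\sum_{i\ge0}2^{-i}$. □

### 5.2 Jobs with Time Windows

In the time window version, each of the $n$ jobs has an integer release time, deadline and length. It may use any interval of its length inside its window. The number of relevant intervals can be exponential, so we first select polynomially many of them.

**Corollary 5.3.** *For jobs with time windows and weights in $[1,W]$, both approximation ratios of Theorem 1.2 can be achieved with respect to $OPT$, with a larger constant $C$.*

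*Proof.* We may assume that $2\le k\le n$ and that every job fits in its window. A *chain* $\pi$ is a sequence of at most $n$ disjoint intervals with integer endpoints, each assigned to a job that may use it. Jobs may repeat. Let $n_j(\pi)$ be the number of occurrences of job $j$, and consider the program
$$\max\Big\{\sum_\pi\alpha_\pi\sum_jw_jn_j(\pi)\ :\ \alpha\ge0,\quad\sum_\pi\alpha_\pi\le k,\quad\sum_\pi\alpha_\pi n_j(\pi)\le1\ \ \forall j\Big\}.$$
Its value is at least $OPT$. Its dual minimizes $k\mu+\sum_jy_j$ over $\mu,y\ge0$, subject to $\mu\ge\sum_j(w_j-y_j)n_j(\pi)$ for every chain $\pi$.

Separating the dual amounts to finding a most profitable chain for the profits $w_j-y_j$. This can be done within a factor of $1-\varepsilon$, in time polynomial in $1/\varepsilon$ and the input size. Discard the jobs with nonpositive profit, and round the other profits down to multiples of $\varepsilon/n$ times the largest one. Then compute, by dynamic programming, the earliest finishing time of a chain for each number of intervals and each rounded total profit.

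If this oracle finds no violated constraint, dividing $\mu$ by $1-\varepsilon$ makes the dual point feasible. The ellipsoid method with approximate separation, as in [12, 17], therefore finds a primal solution with polynomial support and value at least $(1-2\varepsilon)OPT$.

Take $\varepsilon=1/(2k)$. The intervals in the support form an explicit instance for which (LP) has value at least $(1-1/k)OPT$. Apply Theorem 1.2 to this instance. □
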